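# Dimension-Free Risk Bounds with Cramér–Rao Constants for Convexly Structured Scatter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scatter matrices often belong to a known convex set, whereas the law of the observations is seldom known. Mériaux et al. proved that their structured estimator, SESAME, reaches the misspecified Cramér–Rao bound when the dimension $m$ is fixed and the sample size $N$ tends to infinity. That estimator requires $N>m$. We prove risk bounds with the Cramér–Rao constant at sample sizes that depend neither on $m$ nor on the number $P$ of parameters. For centered complex Gaussian data, any convex structure and any $N\ge2$, the inverse covariance matrix can be estimated with invariant quadratic risk at most $P/(N-1)$. This is exactly the minimax risk of the diagonal structure. For centered complex elliptical data with unknown density generator and a convex conic structure, we construct a structured estimator whose shape risk is at most $(1+O(\varepsilon))\frac{m+1}{m}\frac{P-1}{N}$, for small $\varepsilon$ and $N\ge\varepsilon^{-24}$. This second bound concerns the squared Fisher distance with each log-eigenvalue truncated at $\varepsilon^3$, and it holds on an event of probability at least $1-3\varepsilon$. The estimator uses an upper bound on the condition number, whose value does not enter the guarantee. Both constructions rest on a posterior mean under a uniform prior, and we make no claim about their computational cost.

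*Keywords:* Structured scatter matrix, elliptical distributions, Cramér–Rao bound, non-asymptotic efficiency, minimax risk.

## 1. Introduction

In array processing and time series analysis, the measurement system imposes a structure on the covariance matrix. Toeplitz, banded and persymmetric matrices are standard examples, and each of these families is convex. For Gaussian data, covariance matching (COMET) [1] exploits such a structure and is asymptotically efficient. Heavy-tailed data are usually modeled by Complex Elliptically Symmetric (CES) distributions [2], and structured versions of Tyler's estimator have been designed for them [3, 4].

The density generator of a CES distribution is rarely known. Mériaux, Ren, El Korso, Breloy and Forster [5] addressed this with SESAME, which matches the structure to an unstructured M-estimate computed from an assumed generator. Their main theorem states that SESAME is asymptotically Gaussian and attains the misspecified Cramér–Rao Bound (CRB). Later work treats general linearly structured estimators [6] and semiparametric efficiency [7, 8]. These results have exact constants, but they keep $m$ fixed and let $N\to\infty$.

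Finite-sample results are of a different kind. Tyler's unstructured estimator has the optimal error rate once $N\gtrsim m$ [9, 10]. The Gaussian likelihood of a linear covariance model is well behaved once $N$ exceeds a multiple of $m$ [11]. Fewer samples suffice for particular structures, such as group symmetry [12], Kronecker products [13] and Toeplitz matrices [14]. For general star-shaped constraints and possibly corrupted Gaussian data, Ozminkowski, Jiang and Neykov [15] obtain near-minimax Frobenius rates. They assume eigenvalues bounded above and below, and a sample size exceeding a local entropy, which is of order $P$ for a convex set of dimension $P$. To our knowledge, no earlier result gives the Cramér–Rao constant for arbitrary convex structures when $N$ is smaller than both $m$ and $P$.

In this paper, we show that neither $m$ nor $P$ needs to enter the sample size.

- For Gaussian data, the CRB for the invariant quadratic loss is $P/N$. Theorem 1 gives an estimator of the inverse covariance matrix with risk at most $P/(N-1)$, for every convex structure, every $m$ and every $N\ge2$. No smaller bound holds for all structures. The theorem also gives a structured estimate with nearly the same bound in a truncated Fisher distance.
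- For CES data with unknown generator and a convex conic structure, Theorems 2 and 3 give a structured estimate whose shape risk is within a factor $1+O(\varepsilon)$ of $\frac{m+1}{m}\frac{P-1}{N}$, once $N$ exceeds a threshold depending only on $\varepsilon$. Here the distance is truncated, an event of probability $O(\varepsilon)$ is excluded, and some upper bound on the condition number must be supplied.

The starting idea is Hartigan's theorem [16] that a uniform prior on a convex set does not increase the risk of estimating a Gaussian mean. We also use Stein's identity [17] with a tempered posterior, as in the analysis of exponential weights [18, 19]. For covariance matrices, these tools control the error only along the observed samples. The main additional step converts this control into a bound on the whole matrix without losing the constant.

Section 2 gives the background and the losses. Section 3 defines the estimators, and Section 4 analyzes them. Section 5 adds a refinement for structures with few parameters. Section 6 discusses special cases and sharpness, and Section 7 concludes. Two lemmas are proved in the appendices.

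We write $A^H$, $|A|$ and $\operatorname{Tr}A$ for the conjugate transpose, determinant and trace of a matrix $A$. Its Frobenius and nuclear norms are $\|A\|_F$ and $\|A\|_*$, and its eigenvalues are $\lambda_j(A)$. The Euclidean norm of a vector is $\|z\|$. For a vector field $F$ on $\mathbb C^m$, $\partial F$ is the matrix of Wirtinger derivatives $\partial F_a/\partial z_b$. For a scalar function, $\bar\partial$ is the gradient with respect to $\bar z$. The letter $C$ denotes universal positive constants that may change from line to line.

## 2. Background and Problem Setup

### 2.1. CES distributions

We observe $N$ i.i.d. centered CES vectors
$$y_i=\sqrt{Q_i}\,R_e^{1/2}u_i\in\mathbb C^m .$$
Here $R_e\succ0$ is the true scatter matrix, $u_i$ is uniform on the unit sphere, and $Q_i>0$ is independent of $u_i$. The law of $Q_i$ is determined by the density generator $g$. We make no moment assumption. The Gaussian law $\mathcal{CN}(0,R_e)$ corresponds to $Q_i\sim\mathrm{Gamma}(m,1)$. When $g$ is unknown, $R_e$ is identifiable only up to scale.

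### 2.2. Tyler's M-estimator

We use the following result of Lau and Ramachandran [10, Theorem 1.1]. Let $\delta\le1/C$, and take $n\ge Cd/\delta^2$ i.i.d. elliptical samples in $\mathbb R^d$ with shape matrix $\Sigma$. With probability at least $1-e^{-\delta^2n/C}$, Tyler's estimator $\widehat\Sigma$, suitably scaled, satisfies
$$(1-\delta)I\preceq\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}\preceq(1+\delta)I .$$

A CES vector in $\mathbb C^r$ with scatter matrix $R$ is a real elliptical vector in $\mathbb R^{2r}$, whose quadratic form is $y^HR^{-1}y$. Apply the real estimator, and average the quadratic form of $\widehat\Sigma^{-1}$ over $y$ and $\mathrm iy$. This gives a Hermitian form proportional to $y^HT^{-1}y$, where we normalize $\operatorname{Tr}T=r$. We call $T$ the *Tyler pilot*. Under the above conditions with $d=2r$, and with the same probability,
$$(1-\delta)T\preceq aR\preceq(1+\delta)T\quad\text{for some }a>0. \tag{1}$$

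### 2.3. Problem setup

We assume that $R_e\in\mathscr S$, where $\mathscr S$ is a known convex, relatively closed subset of the positive definite matrices. Its affine hull has real dimension $P$. When $g$ is unknown, we also assume that $m\ge2$ and that $\mathscr S$ is a cone. Any convex structure can be enlarged to a cone at the cost of at most one parameter.

For an estimate $\Theta$ of $R^{-1}$, we use the invariant quadratic loss
$$\mathcal L(\Theta,R)=\|R^{1/2}\Theta R^{1/2}-I\|_F^2 .$$
For an estimate $\widehat R\succ0$ of $R$ and a level $c>0$, we use
$$d_c^2(\widehat R,R)=\sum_{j=1}^m\min\{\log^2\lambda_j(R^{-1}\widehat R),\,c^2\},\qquad \bar d_c^{\,2}(\widehat R,R)=\min_{a>0}d_c^2(\widehat R,aR).$$
Thus $d_\infty$ is the Fisher distance and $\bar d_\infty$ is its version for shapes. We truncate because, with $N<m$, the samples may fail to locate a direction of arbitrarily small variance. Near $R$, both $\mathcal L(\widehat R^{-1},R)$ and $d_c^2$ agree to second order with the Gaussian Fisher metric, for which the CRB is $P/N$.

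For a conic structure, [5, Theorem 3] implies
$$N\,\bar d_c^{\,2}(\widehat R_{\rm SESAME},R_e)\xrightarrow{d}\sigma_1\chi^2_{P-1}\qquad(m\text{ fixed},\ N\to\infty), \tag{2}$$
because the second term of its limiting covariance acts only in the scale direction. The coefficient $\sigma_1$ depends on the true and assumed generators. For an assumed Gaussian model it equals one plus the elliptical kurtosis, so it can be arbitrarily large. Our goal is a counterpart of (2) that is uniform in $m$, $\mathscr S$ and $g$.

## 3. The Proposed Estimators

### 3.1. The two steps

Like SESAME, our procedure first computes a preliminary estimate and then matches the structure to it. Unlike SESAME, it uses the structure in the first step as well.

Let $\mathscr K\subset\mathscr S$ be nonempty, compact and convex. Let $0<\beta\le1$ and $X=(x_1,\dots,x_n)$. Write $\langle\cdot\rangle$ for the mean under the density on $\mathscr K$ proportional to $e^{-\beta L(R)}$, where
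$$L(R)=n\log|R|+\sum_{i=1}^nx_i^HR^{-1}x_i .$$
The reference measure is Lebesgue measure on the affine hull of $\mathscr K$. The first step computes
$$A(X)=\langle R^{-1}\rangle,\qquad V(X)=\big\langle(R^{-1}-A)x_nx_n^H(R^{-1}-A)\big\rangle .$$
Both are defined for every $n\ge1$, and $A(X)\succ0$.

For $0<t<1$, let $h_t$ be Huber's function: $h_t(x)=x^2$ if $|x|\le t$, and $h_t(x)=2t|x|-t^2$ otherwise. For Hermitian $G$, put
$$\Phi_t(G)=\sum_jh_t(\lambda_j(G))=\min_{Y=Y^H}\big\{\|G-Y\|_F^2+2t\|Y\|_*\big\}. \tag{3}$$
Given a preliminary estimate $\bar A\succ0$ of the inverse, the second step solves the convex problem
$$\widehat R\in\arg\min_{R\in\mathscr K}\Phi_t\big(\bar A^{1/2}R\bar A^{1/2}-I\big). \tag{4}$$
We take the minimizer of least Frobenius norm. Replacing $\Phi_t$ by $\|\cdot\|_F^2$ would give the COMET criterion.

### 3.2. Algorithms

For Gaussian data, one sample is spent on an averaging step.

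> **Algorithm 1 (Gaussian data).** Input: $y_1,\dots,y_N$ with $N\ge2$, and $\mathscr K,\beta,t$.
>
> 1. Put $n=N-1$. For a unit vector $\omega\in\mathbb C^2$, let $X_\omega=(y_1,\dots,y_{n-1},\,\omega_1y_n+\omega_2y_N)$.
> 2. With $d\omega$ the uniform probability measure, compute $\bar A=\int A(X_\omega)\,d\omega$ and $\widehat\Theta=\bar A-\beta\int V(X_\omega)\,d\omega$.
> 3. Return $\widehat\Theta$, and $\widehat R$ given by (4).

For CES data, we first remove the factors $Q_i$. All coordinates of a sample share the same factor, so a Tyler pilot on a small subarray is enough. We then randomize the radii slightly, using the density
$$f(x)=\varepsilon^{-1}\cos^2\!\big(\pi x/(2\varepsilon)\big)\,\mathbf 1_{\{|x|\le\varepsilon\}} .$$
It is continuously differentiable and satisfies $\int f'^2/f=\pi^2/\varepsilon^2$.

> **Algorithm 2 (unknown generator).** Input: $y_1,\dots,y_N$, an accuracy $\varepsilon$, and $\kappa\ge1$. Put
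> $$n_0=\lceil\varepsilon N\rceil,\quad r_0=\lceil\varepsilon^4N\rceil,\quad r=\min(m,r_0),\quad M=\lceil\varepsilon^{-2}\rceil,\quad n=N-n_0-M+1,$$
> $$\beta=e^{-9\varepsilon},\qquad t=\varepsilon^2,\qquad\mathscr K=\{R\in\mathscr S:(2\kappa)^{-1}I\preceq R\preceq2\kappa I\}.$$
>
> 1. Let $\check y_i$ consist of the first $r$ entries of $y_i$. Compute the Tyler pilot $T$ from the last $n_0$ vectors $\check y_i$.
> 2. For $i\le N-n_0$, draw independent $\eta_i\sim f$ and $\Gamma_i\sim\mathrm{Gamma}(m,1)$, and put
> $$x_i=\Big(\frac{r\,e^{\eta_i}\Gamma_i}{m\,\check y_i^HT^{-1}\check y_i}\Big)^{1/2}y_i .$$
> 3. Compute $\bar A=\frac1M\sum_{j=n}^{n+M-1}A(x_1,\dots,x_{n-1},x_j)$.
> 4. Return $\widehat R$ given by (4).

## 4. Non-Asymptotic Analysis

The posterior means, the criterion in (4) and the losses are compatible with the changes of coordinates $x\mapsto Gx$, $R\mapsto GRG^H$. In the proofs, we may therefore map a chosen point of $\mathscr K$ to $I$.

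### 4.1. Basic inequalities

Consider the following setting.

**(S)** The identity belongs to $\mathscr K$, and $x_i=\sqrt{w_i}\,z_i$ with constants $w_i>0$ such that $\sum_iw_i=n$. The $z_i$ are independent with densities $\pi^{-m}e^{-\|z\|^2}\ell_i(z)$. Each $\ell_i\ge0$ is a $C^1$ function of $z/\|z\|$. The vectors $\xi_i=\bar\partial\log\ell_i(z_i)$ satisfy $J_i:=\mathbb E\|\xi_i\|^2<\infty$.

In this setting, define
$$D=R^{-1}-I,\quad\bar D=\langle D\rangle,\quad F_i=\bar Dz_i,\quad V_i=\big\langle(D-\bar D)z_iz_i^H(D-\bar D)\big\rangle,$$
and let $a_i=\mathbb E\|F_i\|^2$ and $v_i=\mathbb E\operatorname{Tr}V_i$. Note that
$$\mathbb E\langle\|Dz_i\|^2\rangle=a_i+v_i. \tag{5}$$
Differentiating the posterior density with respect to $z_i$ gives
$$\partial F_i=\bar D-\beta w_iV_i. \tag{6}$$

Let $\mathbb E_i$ denote integration over $z_i$ alone. For a smooth vector field $F$ that grows at most polynomially, together with its derivatives, integration by parts gives Stein's identity
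$$\mathbb E_i[\partial F]=\mathbb E_i\big[F\,(z_i-\xi_i)^H\big]. \tag{7}$$
The origin causes no difficulty, since the density is bounded and its gradient is $O(1/\|z\|)$ there. Compactness of $\mathscr K$ ensures that all fields used below are admissible.

**Lemma 1.** In setting (S),
$$\sum_{i=1}^nw_i\Big[a_i+(1-\beta w_i)v_i-\sqrt{a_iJ_i}\Big]\le\frac P\beta .$$

*Proof.* Let $p\le P$ be the dimension of $\mathscr K$. For $0<\tau\le1$, convexity gives $I+\tau(\mathscr K-I)\subset\mathscr K$. Hence
$$\tau^p\int_{\mathscr K}e^{-\beta L(I+\tau(R-I))}\,dR\le\int_{\mathscr K}e^{-\beta L(R)}\,dR ,$$
with equality at $\tau=1$. The left derivative of the left side at $\tau=1$ is therefore nonnegative, that is, $\beta\langle dL(R)[R-I]\rangle\le p$. Moreover,
$$dL(R)[R-I]=-n\operatorname{Tr}D+\sum_ix_i^H(D^2+D)x_i .$$
Since $\sum_iw_i=n$, every sample satisfies
$$\sum_iw_i\Big[\langle\|Dz_i\|^2\rangle+z_i^H\bar Dz_i-\operatorname{Tr}\bar D\Big]\le P/\beta. \tag{8}$$
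Taking traces in (6) and (7) yields
$$\mathbb E\big[z_i^H\bar Dz_i-\operatorname{Tr}\bar D\big]=-\beta w_iv_i+\mathbb E[\xi_i^HF_i]\ge-\beta w_iv_i-\sqrt{a_iJ_i}.$$
Take expectations in (8) and use (5). ∎

The next lemma, proved in Appendix A, shows that the matching step costs little.

**Lemma 2.** Let $\widehat R$ be given by (4). For every $R\in\mathscr K$ and $c>0$,
$$d_c^2(\widehat R,R)\le\Big(\frac1{(1-t)^2}+\frac{4c^2}{t^2}\Big)\,\Phi_t\big(R^{1/2}\bar AR^{1/2}-I\big).$$

### 4.2. Efficiency in the Gaussian model

**Theorem 1.** Let $y_1,\dots,y_N$ be i.i.d. $\mathcal{CN}(0,R_e)$, with $N\ge2$ and $m\ge1$ arbitrary.

(a) For $\beta=1$ and every $R_e\in\mathscr K$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal L(\widehat\Theta,R_e)\le\frac P{N-1}. \tag{9}$$
Moreover, there is a single Hermitian-valued estimator that satisfies (9) for every $R_e\in\mathscr S$.

(b) Let $0<t<1$ and $\beta=1/(1+2t)$. For every $R_e\in\mathscr K$ and $c>0$, the structured estimate satisfies
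$$\mathbb E\,d_c^2(\widehat R,R_e)\le(1+2t)\Big(\frac1{(1-t)^2}+\frac{4c^2}{t^2}\Big)\frac P{N-1}.$$
In particular, if $t\le1/10$ and $c=t^{3/2}$, the bound is at most $(1+10t)P/(N-1)$.

*Proof.* Take $R_e=I$. For each $\omega$, the sample $X_\omega$ satisfies (S) with $w_i=1$ and $J_i=0$. By symmetry, $a_i=a$ and $v_i=v$ do not depend on $i$. Lemma 1 gives
$$a+(1-\beta)v\le\frac P{\beta(N-1)}. \tag{10}$$
We claim that, for every $\beta$,
$$\mathbb E\|\widehat\Theta-I\|_F^2=a. \tag{11}$$

Condition on $y_1,\dots,y_{n-1}$, and put $F(z)=(A(y_1,\dots,y_{n-1},z)-I)z$ and $z_\omega=\omega_1y_n+\omega_2y_N$. By (6),
$$\widehat\Theta-I=\int\partial F(z_\omega)\,d\omega .$$

We expand $F$ in complex Hermite polynomials [20]. Components of different bidegrees are orthogonal. For standard Gaussian $z$, a component $h$ of bidegree $(p,q)$ in $(z,\bar z)$ has the following classical properties.

- It satisfies $h(e^{\mathrm i\theta}z)=e^{\mathrm i(p-q)\theta}h(z)$.
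- Each $\partial h/\partial z_b$ has bidegree $(p-1,q)$, and $\sum_b\mathbb E|\partial h/\partial z_b|^2=p\,\mathbb E|h|^2$.
- If $z,z'$ are jointly circular standard Gaussian vectors with $\mathbb E[z'z^H]=\rho I$, then $\mathbb E[h(z')\mid z]=\rho^p\bar\rho^{\,q}h(z)$.

The matrix $A$ depends on $z$ only through $zz^H$, so $F(e^{\mathrm i\theta}z)=e^{\mathrm i\theta}F(z)$. Hence $F=\sum_{k\ge0}F^{(k)}$, where $F^{(k)}$ has bidegree $(k+1,k)$. The matrix $\partial F^{(k)}$ has bidegree $(k,k)$, and
$$\mathbb E\|\partial F^{(k)}\|_F^2=(k+1)\,\mathbb E\|F^{(k)}\|^2 .$$
The vectors $z_\omega$ and $z_{\omega'}$ have correlation of modulus $|\omega^H\omega'|$. For independent uniform unit vectors in $\mathbb C^2$, the variable $|\omega^H\omega'|^2$ is uniform on $[0,1]$, so its $k$-th moment is $1/(k+1)$. Therefore
$$\mathbb E\|\widehat\Theta-I\|_F^2=\sum_{k\ge0}\mathbb E\|\partial F^{(k)}\|_F^2\iint|\omega^H\omega'|^{2k}\,d\omega\,d\omega'=\sum_{k\ge0}\mathbb E\|F^{(k)}\|^2=\mathbb E\|F\|^2 .$$
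Removing the conditioning proves (11). With $\beta=1$, (10) and (11) give (9).

To cover all of $\mathscr S$, let $\widehat\Theta_l$ be the estimator associated with $\mathscr K_l=\{R\in\mathscr S:l^{-1}I\preceq R\preceq lI\}$, for large integers $l$. By (9), this sequence is bounded in $L^2$ under any fixed law of the model. Weak compactness and Mazur's lemma give convex combinations of the tails $\{\widehat\Theta_{l'}:l'\ge l\}$ that converge in this space. A subsequence converges Lebesgue-almost everywhere. Every $R_e\in\mathscr S$ lies in $\mathscr K_l$ for all large $l$. Convexity of the loss and Fatou's lemma then give (9) for the limit, which completes (a).

For (b), write $\bar A-I=(\widehat\Theta-I)+\beta\int V(X_\omega)\,d\omega$. The last term is positive semidefinite with mean trace $\beta v$. Since $2t\beta=1-\beta$, equations (3), (11) and (10) give
$$\mathbb E\,\Phi_t(\bar A-I)\le a+(1-\beta)v\le(1+2t)\frac P{N-1}.$$
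Lemma 2 concludes the proof. ∎

The matrix $\widehat\Theta$ need not be positive definite, and its inverse need not be structured. Part (b) provides an estimate in $\mathscr S$.

### 4.3. Efficiency with an unknown generator

Identity (11) relies on the invariance of a Gaussian sample under unitary mixing. The following lemma, proved in Appendix B, replaces it in setting (S).

**Lemma 3.** Assume (S), fix $i$ with $\beta w_i\le1$, and put $b_i=a_i+v_i+J_i$. Then $\bar D=U+Z+Y$ for Hermitian random matrices such that $U$ does not depend on $z_i$, $\mathbb E_iZ=0$, and
$$\mathbb E\|U\|_F^2\le a_i,\qquad\mathbb E\|Z\|_F^2\le3b_i,\qquad\mathbb E\|Y\|_*\le7b_i .$$

The term $U$ carries the sharp constant. Step 3 of Algorithm 2 averages out $Z$, and the Huber criterion discounts $Y$.

**Theorem 2.** There are universal constants $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-7}$. Let $m\ge2$, let $\mathscr S$ be a convex cone of dimension $P$, and let $R_e\in\mathscr S$ have condition number at most $\kappa$. For every generator $g$, there is an event $\mathcal E$ of probability at least $1-2\varepsilon$ such that Algorithm 2 satisfies, for all $c>0$,
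$$\mathbb E\big[\bar d_c^{\,2}(\widehat R,R_e)\,\mathbf 1_{\mathcal E}\big]\le\Big(1+C\varepsilon+\frac{Cc^2}{\varepsilon^4}\Big)\frac{P+\varepsilon^{-8}}N .$$

*Proof.* Put $k=(P+\varepsilon^{-8})/N$. Throughout, $\varepsilon_0$ is taken sufficiently small.

*Step 1: the pilot.* The vectors $\check y_i$ are CES, and their scatter matrix $\check R_e$ is the leading $r\times r$ block of $R_e$. Let $\delta=\varepsilon\sqrt{r/r_0}\le\varepsilon$. Since $\delta^2n_0\ge r/(2\varepsilon)$, property (1) holds for $\check R_e$ with probability at least $1-\varepsilon$.

We condition on a pilot for which it holds. We also rescale $R_e$ so that $a=1$ in (1), which does not change $\bar d_c$. Then $\operatorname{Tr}\check R_e/r\in[1-\varepsilon,1+\varepsilon]$. This number lies between the extreme eigenvalues of $R_e$, so
$$sR_e\in\mathscr K\quad\text{whenever }|\log s|\le4\varepsilon. \tag{12}$$

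Define $B=R_e^{1/2}\operatorname{diag}(T^{-1},0)R_e^{1/2}$ and $\Pi=R_e^{1/2}\operatorname{diag}(\check R_e^{-1},0)R_e^{1/2}$. The matrix $\Pi$ is an orthogonal projector of rank $r$, and
$$(1-\delta)\Pi\preceq B\preceq(1+\delta)\Pi .$$

*Step 2: the normalized samples.* The vectors $z_i=\sqrt{\Gamma_i}\,u_i$ are i.i.d. $\mathcal{CN}(0,I)$ and independent of the $\eta_i$. By construction,
$$x_i=\sqrt{s_i}\,R_e^{1/2}z_i,\qquad s_i=\frac{e^{\eta_i}}{q(z_i)},\qquad q(z)=\frac mr\,\frac{z^HBz}{\|z\|^2}.$$
Given all the $s_i$, the $z_i$ are independent, with densities proportional to
$$e^{-\|z\|^2}f\big(\log s_i+\log q(z)\big).$$
The second factor vanishes near the zeros of $q$, so it is a $C^1$ function of $z/\|z\|$. These densities thus have the form required in (S), with
$$\xi_i=\frac{f'(\eta_i)}{f(\eta_i)}\,\zeta(z_i),\qquad\zeta(z)=\frac{Bz}{z^HBz}-\frac z{\|z\|^2}.$$

The vector $\zeta(z)$ is the projection of $Bz/(z^HBz)$ onto $z^\perp$. If $r<m$, then $r=r_0$ and $\|\zeta(z)\|^2\le C/\|\Pi z\|^2$, whose mean is $C/(r_0-1)$. If $r=m$, we may replace $Bz$ by $(B-I)z$ in the projection. This gives $\|\zeta(z)\|^2\le C\delta^2/\|z\|^2$, whose mean is $C\delta^2/(m-1)\le C/r_0$. In both cases, $J_i=\mathbb E[\|\xi_i\|^2\mid s_i]$ satisfies
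$$\mathbb EJ_i=\frac{\pi^2}{\varepsilon^2}\,\mathbb E\|\zeta(z_i)\|^2\le\frac C{\varepsilon^6N}\le C\varepsilon^2k. \tag{13}$$

Let $\mathcal E$ be the event that the pilot satisfies (1) and that $|\log s_i|\le4\varepsilon$ for all $i\le N-n_0$. We have
$$|\log s_i|\le3\varepsilon+\Big|\log\frac{\|\Pi z_i\|^2/r}{\|z_i\|^2/m}\Big| .$$
The last term vanishes if $r=m$. Otherwise, Chernoff's bound for Gamma variables shows that it exceeds $\varepsilon$ with probability at most $4e^{-\varepsilon^2r_0/C}$. Since $4Ne^{-\varepsilon^6N/C}\le\varepsilon$ for $N\ge\varepsilon^{-7}$, the event $\mathcal E$ has total probability at least $1-2\varepsilon$.

*Step 3: one posterior mean.* Fix $j\in\{n,\dots,n+M-1\}$ and let $\mathcal I_j=\{1,\dots,n-1,j\}$. Let $\bar s_j$ be the mean of the $s_i$ over $\mathcal I_j$. Let $\mathcal E_j\supset\mathcal E$ be the event that $|\log s_i|\le4\varepsilon$ for all $i\in\mathcal I_j$.

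Condition on the $s_i$, assume $\mathcal E_j$, and map $\bar s_jR_e$ to $I$. By (12), the sample $(x_i)_{i\in\mathcal I_j}$ satisfies (S) with $w_i=s_i/\bar s_j\in[e^{-8\varepsilon},e^{8\varepsilon}]$. In particular, $1-\beta w_i\ge\varepsilon/2$. Lemma 1 and the inequality $\sqrt{a_iJ_i}\le\varepsilon a_i+J_i/(4\varepsilon)$ give
$$\sum_{i\in\mathcal I_j}\Big[(1-\varepsilon)a_i+\frac\varepsilon2v_i\Big]\le e^{17\varepsilon}P+\frac C\varepsilon\sum_{i\in\mathcal I_j}J_i .$$

Multiply by $\mathbf 1_{\mathcal E_j}$ and integrate over the $s_i$. They are i.i.d., and both $\mathcal E_j$ and the posterior are symmetric in the indices of $\mathcal I_j$. The $n$ terms on the left therefore have the same expectation. From now on, $a_j$, $v_j$ and $b_j$ refer to the index $j$ within the sample $\mathcal I_j$. Using (13) and $n\ge(1-2\varepsilon)N$, we obtain
$$\mathbb E[a_j\mathbf 1_{\mathcal E}]\le(1+C\varepsilon)k,\qquad\mathbb E[b_j\mathbf 1_{\mathcal E}]\le Ck/\varepsilon. \tag{14}$$

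*Step 4: averaging.* Let $s_*$ be the harmonic mean of the $M$ numbers $\bar s_j$, and put $\alpha_j=s_*/(M\bar s_j)$. Then $\sum_j\alpha_j=1$. On $\mathcal E$, we have $\alpha_j\le e^{8\varepsilon}/M$ and $s_*R_e\in\mathscr K$. If $\bar D_j$ denotes the matrix $\bar D$ of the sample $\mathcal I_j$, then
$$G:=s_*R_e^{1/2}\bar AR_e^{1/2}-I=\sum_j\alpha_j\bar D_j .$$

Condition again on the $s_i$, assume $\mathcal E$, and decompose $\bar D_j=U_j+Z_j+Y_j$ by Lemma 3 at the index $j$. Given $z_1,\dots,z_{n-1}$, the $U_j$ are constant, and the $Z_j$ are independent and centered. By (3), orthogonality and convexity,
$$\mathbb E\big[\Phi_t(G)\mid(s_i)\big]\le\sum_j\alpha_ja_j+3\sum_j\alpha_j^2b_j+14t\sum_j\alpha_jb_j .$$
Combining this with (14) gives
$$\mathbb E[\Phi_t(G)\mathbf 1_{\mathcal E}]\le(1+C\varepsilon)k+C\Big(\frac1M+t\Big)\frac k\varepsilon\le(1+C\varepsilon)k .$$
Finally, apply Lemma 2 with $R=s_*R_e$ and $t=\varepsilon^2$, and integrate over the pilot. ∎

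## 5. One-Step Refinement

The additive term $\varepsilon^{-8}$ in Theorem 2 matters only when $P$ is small. In that case, Algorithm 2 is accurate enough to initialize a scoring step. This is the classical one-step construction [21, Section 5.7], and it is close in spirit to the recursive version of SESAME.

> **Algorithm 3.** If $P\ge\varepsilon^{-9}$, return the output of Algorithm 2. Otherwise:
>
> 1. Run Algorithm 2 on $\lceil\varepsilon N\rceil$ samples. Transform the remaining $N'$ samples and $\mathscr S$ so that its output becomes $I$.
> 2. Let $E_1,\dots,E_{P-1}$ be a Frobenius-orthonormal basis of the traceless matrices in the span of $\mathscr S$. Put $\varphi_p(y)=(m+1)\,y^HE_py/\|y\|^2$.
> 3. Compute $R'=I+\sum_p\bar\varphi_pE_p$, where $\bar\varphi_p$ is the mean of $\varphi_p$ over the remaining samples.
> 4. Project $R'$ in Frobenius norm onto $\{R\in\mathscr S:\|R-I\|_F\le\varepsilon\}$. Return the result in the original coordinates.

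**Theorem 3.** There are universal constants $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-24}$, and let $m$, $\mathscr S$, $R_e$ and $\kappa$ be as in Theorem 2. For every generator $g$, there is an event $\mathcal E$ of probability at least $1-3\varepsilon$ such that Algorithm 3 satisfies, for all $c>0$,
$$\mathbb E\big[\bar d_c^{\,2}(\widehat R,R_e)\,\mathbf 1_{\mathcal E}\big]\le\Big(1+C\varepsilon+\frac{Cc^2}{\varepsilon^4}\Big)\,\frac{m+1}m\,\frac{P-1}N .$$
In particular, the first factor is $1+O(\varepsilon)$ for $c=\varepsilon^3$.

*Proof.* If $P\ge\varepsilon^{-9}$, then $P+\varepsilon^{-8}\le(1+3\varepsilon)(P-1)$, and Theorem 2 applies.

Let $P<\varepsilon^{-9}$. Apply Theorem 2 with $c=\varepsilon^3$, followed by Markov's inequality. On an event $\mathcal E$ of probability at least $1-3\varepsilon$, the initial estimate has $\bar d^{\,2}_{\varepsilon^3}\le C\varepsilon^{-11}/N$. This is smaller than $\varepsilon^6$, so the truncation is inactive.

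Condition on such an initial estimate. In the new coordinates, rescale $R_e$ so that $R_e=I+\Delta$ with $\operatorname{Tr}\Delta=0$. Then $\rho=\|\Delta\|_F$ satisfies $\rho^2\le C\varepsilon^{-11}/N$, and hence
$$\rho\le\varepsilon,\qquad N\rho^4\le C\varepsilon^2. \tag{15}$$

The functions $\varphi_p$ depend only on the direction of $y$, so we may compute their moments under $\mathcal{CN}(0,I+\Delta)$. Let $\mathbb E_0$ denote expectation under $\mathcal{CN}(0,I)$, and let $\Lambda$ be the likelihood ratio. Gaussian integration gives
$$\mathbb E_0(\Lambda-1)^2=|I-\Delta^2|^{-1}-1\le\frac{\rho^2}{1-\rho^2},\qquad\mathbb E_0\big[(\Lambda-1)\,y^H\Delta y\big]=\mathbb E_0(y^H\Delta y)^2=\rho^2 .$$
It follows that $\mathbb E_0(\Lambda-1-y^H\Delta y)^2\le2\rho^4$.

Under $\mathbb E_0$, the radius and direction of $y$ are independent. Also, $\mathbb E_0(y^HE_py)^4=3+6\operatorname{Tr}E_p^4\le9$. Consequently,
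$$\mathbb E_0\varphi_p=0,\qquad\mathbb E_0\varphi_p^2=\frac{m+1}m,\qquad\mathbb E_0\varphi_p^4\le9,\qquad\mathbb E_0[\varphi_p\,y^H\Delta y]=\operatorname{Tr}(E_p\Delta).$$
The Cauchy–Schwarz inequality now gives
$$|\mathbb E\varphi_p-\operatorname{Tr}(E_p\Delta)|\le C\rho^2,\qquad\mathbb E\varphi_p^2\le\frac{m+1}m+C\rho .$$

The matrix $\Delta$ lies in the span of the $E_p$. By (15) and $N'\ge(1-2\varepsilon)N$,
$$\mathbb E\|R'-R_e\|_F^2\le(P-1)\Big[\frac{(m+1)/m+C\rho}{N'}+C\rho^4\Big]\le(1+C\varepsilon)\frac{m+1}m\,\frac{P-1}N .$$
The set in step 4 is closed, convex and contains $R_e$, so the projection does not increase this error. All matrices in that set dominate $(1-\varepsilon)I$. Inequality (16) of Appendix A then bounds $d_\infty^2$ by $(1-\varepsilon)^{-2}$ times the squared Frobenius error. ∎

## 6. Special Cases

### 6.1. Case 1: diagonal structure

**Corollary 1.** For Gaussian data, $N\ge2$ and $P\ge1$, the largest minimax risk under $\mathcal L$ among all convex structures of dimension $P$, in all ambient dimensions, is exactly $P/(N-1)$. It is attained by the positive diagonal matrices of size $P$.

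*Proof.* Theorem 1 gives the upper bound. For $R=\operatorname{diag}(1/\theta_j)$, we have $\mathcal L(\Theta,R)\ge\sum_j(\Theta_{jj}/\theta_j-1)^2$. Give the $\theta_j$ independent $\mathrm{Gamma}(\alpha,1)$ priors. Their posteriors are Gamma laws with shape parameter $N+\alpha$. Under such a law,
$$\min_x\mathbb E(x/\theta_j-1)^2=1-\frac{(\mathbb E\theta_j^{-1})^2}{\mathbb E\theta_j^{-2}}=\frac1{N+\alpha-1}.$$
The minimax risk is therefore at least $P/(N+\alpha-1)$. Let $\alpha\downarrow0$. ∎

### 6.2. Case 2: Student data

For a $t$-distribution with $\nu$ degrees of freedom and known generator, the CRB for the shape is $\sigma_1(P-1)/N$ with $\sigma_1=(\nu+m+1)/(\nu+m)$ [5, Table 1 and Corollary 3]. This coefficient lies between $1$ and $(m+1)/m$, and it tends to $(m+1)/m$ as $\nu\downarrow0$.

The constant in Theorem 3 is thus the supremum of the matched CRB over Student laws. For each $\nu$, it exceeds the matched CRB by a factor of at most $1+1/m$.

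### 6.3. Case 3: Toeplitz structure

Here $P=2m-1$. For Gaussian data, Theorem 1 gives
$$\frac1m\,\mathbb E\,\mathcal L(\widehat\Theta,R_e)<\frac2{N-1}$$
for every $m$ and every positive definite Toeplitz matrix $R_e$, however ill-conditioned. For CES data, under the conditions of Theorem 3 and with $c=\varepsilon^3$, we obtain $\frac1m\mathbb E[\bar d_c^{\,2}\mathbf 1_{\mathcal E}]\le(2+C\varepsilon)/N$. Both bounds remain informative when $m$ is arbitrarily large compared with $N$, where the first step of SESAME is not defined.

## 7. Conclusion

For Gaussian data, every convex structure of dimension $P$ allows estimation of the inverse covariance matrix with invariant quadratic risk at most $P/(N-1)$, and this bound is exact in the worst case. For CES data with unknown generator and a conic structure, the constant $\frac{m+1}{m}(P-1)$ is approached at a sample size that depends only on the desired accuracy. The latter statement uses a truncated Fisher distance, an event of high probability and an arbitrary known bound on the condition number.

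These are bounds on a scalar risk. They do not provide a limiting distribution as [5] does, and they do not exploit the smaller $\sigma_1$ that a well-chosen generator can offer. We have not optimized the powers of $\varepsilon$. The posterior need not be log-concave, and we leave open whether the same guarantees can be reached in polynomial time.

## 8. Appendices

### 8.1. Appendix A: proof of Lemma 2

The distance $d_\infty$ is the geodesic distance of the metric $\|S^{-1/2}\,dS\,S^{-1/2}\|_F$ [22, Chapter 6]. Bounding it by the length of a line segment gives
$$d_\infty(S_1,S_2)\le\frac{\|S_1-S_2\|_F}{1-t}\quad\text{whenever }S_1,S_2\succeq(1-t)I. \tag{16}$$

Put $S=\bar A^{1/2}R\bar A^{1/2}$, $\widehat S=\bar A^{1/2}\widehat R\bar A^{1/2}$ and $\gamma=\Phi_t(S-I)$. The matrices $S$ and $R^{1/2}\bar AR^{1/2}$ have the same spectrum, so $\gamma$ is the value of $\Phi_t$ in the lemma. Let $S'$ and $\widehat S'$ be obtained by clipping the eigenvalues of $S$ and $\widehat S$ to $[1-t,1+t]$.

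By (3), $\Phi_t$ is convex with a $2$-Lipschitz gradient, and $\nabla\Phi_t(S-I)=2(S'-I)$. The standard lower bound for such functions [23, Theorem 2.1.5] gives
$$\gamma\ge\Phi_t(\widehat S-I)+\operatorname{Tr}\big[\nabla\Phi_t(\widehat S-I)(S-\widehat S)\big]+\|S'-\widehat S'\|_F^2 .$$
The middle term is nonnegative by the optimality of $\widehat R$. Hence $\|S'-\widehat S'\|_F^2\le\gamma$ and $\Phi_t(\widehat S-I)\le\gamma$.

Every clipped eigenvalue contributes at least $t^2$ to $\Phi_t$. Therefore $S=S'$ and $\widehat S=\widehat S'$ on a common subspace of codimension $l\le2\gamma/t^2$. Let $\mu_j$ and $\mu_j'$ be the eigenvalues of $S^{-1}\widehat S$ and $S'^{-1}\widehat S'$, in decreasing order. The two generalized Rayleigh quotients agree on that subspace, so the Courant–Fischer theorem gives
$$\mu_{j+l}\le\mu_j',\qquad\mu'_{j+l}\le\mu_j\qquad(1\le j\le m-l).$$

Split $\min\{\log^2\mu,c^2\}$ into its nondecreasing part, supported on $\mu\ge1$, and its nonincreasing part, supported on $\mu\le1$. Apply the first inequality to the former and the second to the latter. In each case, the $l$ remaining terms are at most $c^2$. Together with (16), this yields
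$$d_c^2(\widehat R,R)=d_c^2(\widehat S,S)\le d_\infty^2(\widehat S',S')+2lc^2\le\frac\gamma{(1-t)^2}+\frac{4c^2\gamma}{t^2}.\qquad∎$$

### 8.2. Appendix B: proof of Lemma 3

We drop the index $i$, except in $\mathbb E_i$.

*The conditional mean.* Let $\Sigma=\mathbb E[zz^H]\succ0$. The entries of $\Sigma^{-1/2}z$ are orthonormal in $L^2$. Bessel's inequality therefore gives, for every square-integrable vector $G$,
$$\big\|\mathbb E_i[Gz^H]\Sigma^{-1/2}\big\|_F^2\le\mathbb E_i\|G\|^2. \tag{17}$$
Applying (7) to the field $z\mapsto z$ gives $\Sigma-I=\mathbb E[z\xi^H]=\mathbb E[\xi z^H]$. Hence, by (17),
$$\|\Sigma^{1/2}-I\|_F\le\|(\Sigma-I)\Sigma^{-1/2}\|_F\le\sqrt J .$$

Put $U_0=\mathbb E_i[Fz^H]\Sigma^{-1/2}$, so that $\mathbb E\|U_0\|_F^2\le a$ by (17). By (6) and (7), $\mathbb E_i\bar D=U_0+Y_0$ with
$$Y_0=U_0(\Sigma^{1/2}-I)-\mathbb E_i[F\xi^H]+\beta w\,\mathbb E_iV .$$
Since $\|G_1G_2\|_*\le\|G_1\|_F\|G_2\|_F$ and $V\succeq0$, we have $\mathbb E\|Y_0\|_*\le2\sqrt{aJ}+v\le b$. The matrix $\mathbb E_i\bar D$ is Hermitian. We may thus replace $U_0$ and $Y_0$ by their Hermitian parts, which does not increase their norms.

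*The fluctuation.* Let $\psi(x)=\min(x^2,|x|)$. Apply (7) to the field $\langle\psi(D)\rangle z$ and take traces:
$$\mathbb E\langle\operatorname{Tr}\psi(D)\rangle=\mathbb E\big\langle(z-\xi)^H\psi(D)z\big\rangle+\beta w\,\mathbb E\big\langle z^H(D-\bar D)\psi(D)z\big\rangle .$$
We have $z^H\psi(D)z\le\|Dz\|^2$ and $\|\psi(D)z\|\le\|Dz\|$. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle\operatorname{Tr}\psi(D)\rangle\le(a+v)+\sqrt{J(a+v)}+\sqrt{v(a+v)}\le3b .$$

Write $D=D'+D''$, where $D'$ keeps the eigenvalues of modulus at most one and $D''$ keeps the others. Then $\operatorname{Tr}\psi(D)=\|D'\|_F^2+\|D''\|_*$. Define
$$U=U_0,\qquad Z=\langle D'\rangle-\mathbb E_i\langle D'\rangle,\qquad Y=Y_0+\langle D''\rangle-\mathbb E_i\langle D''\rangle .$$
These matrices sum to $\bar D$. Jensen's inequality gives $\mathbb E\|Z\|_F^2\le3b$ and $\mathbb E\|Y\|_*\le b+6b$. ∎

## References

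[1] B. Ottersten, P. Stoica, R. Roy, Covariance matching estimation techniques for array signal processing applications, Digital Signal Processing 8 (1998) 185–210.

[2] E. Ollila, D. E. Tyler, V. Koivunen, H. V. Poor, Complex elliptically symmetric distributions: survey, new results and applications, IEEE Trans. Signal Processing 60 (2012) 5597–5625.

[3] I. Soloveychik, A. Wiesel, Tyler's covariance matrix estimator in elliptical models with convex structure, IEEE Trans. Signal Processing 62 (2014) 5251–5259.

[4] Y. Sun, P. Babu, D. P. Palomar, Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions, IEEE Trans. Signal Processing 64 (2016) 3576–3590.

[5] B. Mériaux, C. Ren, M. N. El Korso, A. Breloy, P. Forster, Robust estimation of structured scatter matrices in (mis)matched models, Signal Processing 165 (2019).

[6] H. P. Lopuhaä, Asymptotics of estimators for structured covariance matrices, arXiv:2407.01974.

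[7] S. Fortunati, A. Renaux, F. Pascal, Robust semiparametric efficient estimators in elliptical distributions, arXiv:2002.02239.

[8] S. Fortunati, J.-P. Delmas, E. Ollila, Nuisance parameters and elliptically symmetric distributions: a geometric approach to parametric and semiparametric efficiency, arXiv:2506.23213.

[9] C. Franks, A. Moitra, Rigorous guarantees for Tyler's M-estimator via quantum expansion, arXiv:2002.00071.

[10] L. C. Lau, A. Ramachandran, Optimal bounds for Tyler's M-estimator for elliptical distributions, arXiv:2510.13751.

[11] P. Zwiernik, C. Uhler, D. Richards, Maximum likelihood estimation for linear Gaussian covariance models, arXiv:1408.5604.

[12] I. Soloveychik, D. Trushin, A. Wiesel, Group symmetric robust covariance estimation, arXiv:1412.2345.

[13] C. Franks, R. Oliveira, A. Ramachandran, M. Walter, Near optimal sample complexity for matrix and tensor normal models via geodesic convexity, arXiv:2110.07583.

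[14] Y. C. Eldar, J. Li, C. Musco, C. Musco, Sample efficient Toeplitz covariance estimation, arXiv:1905.05643.

[15] S. Ozminkowski, H. Jiang, M. Neykov, Statistical guarantees for covariance estimation with adversarial corruption under constraints, arXiv:2610.10840.

[16] J. A. Hartigan, Uniform priors on convex sets improve risk, Statistics & Probability Letters 67 (2004) 285–288.

[17] C. Stein, Estimation of the mean of a multivariate normal distribution, Annals of Statistics 9 (1981) 1135–1151.

[18] G. Leung, A. R. Barron, Information theory and mixing least-squares regressions, IEEE Trans. Information Theory 52 (2006) 3396–3410.

[19] A. Dalalyan, A. B. Tsybakov, Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity, Machine Learning 72 (2008) 39–61.

[20] K. Itô, Complex multiple Wiener integral, Japanese Journal of Mathematics 22 (1952) 63–86.

[21] A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

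[22] R. Bhatia, Positive Definite Matrices, Princeton University Press, 2007.

[23] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
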